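\documentclass[reprint,amsmath,amssymb,pra,nofootinbib]{revtex4-2}
\usepackage{amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{Dequantizing quantum extreme learning machines\\ with exchangeable or sign-symmetric random reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Quantum Extreme Learning Machine (QELM) sends data through a randomly drawn quantum reservoir and trains only a linear readout. A quantum advantage is usually sought among reservoirs that are hard to simulate but do not suffer from exponential concentration. Here we dequantize two standard families of random reservoirs at all evolution times, including this intermediate regime. We assume a convex Lipschitz loss, polynomially many observables with polynomially bounded weights, and a task that does not depend on which reservoir was drawn. The data distribution is arbitrary. First, suppose that the encoding prepares product states and the ensemble is invariant under relabelling the input qubits, as for all-to-all random Ising models. Then one classical polynomial-time algorithm, which knows nothing about the reservoir, matches the expected risk of the QELM to inverse-polynomial accuracy. Second, suppose that Pauli observables are measured and all couplings and fields have independent random signs, on any graph. Then the reservoir can be replaced by polynomially many Pauli measurements on the encoded state. A quantum computer draws these once, independently of the task, and for product encodings all training and prediction is then classical. Neither result simulates the reservoir. Under a standard hardness assumption, both apply even to ensembles in which no reservoir has a classical surrogate.
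\end{abstract}

\maketitle

\section{Introduction}

An extreme learning machine draws its hidden layer at random, freezes it, and fits a linear readout~\cite{elm,rahimi}. Its attraction is that the hidden layer does not have to be designed for the task. Quantum Extreme Learning Machines (QELMs) follow the same recipe with a many-body system, the reservoir, as the hidden layer~\cite{mujal,innocenti}. Typical reservoirs are spin networks with random couplings~\cite{fujii,martinez} and random circuits. Their dynamics is believed to be hard to simulate, and the hope is that this hardness can be turned into better predictions.

Xiong \emph{et al.}~\cite{xiong} identified two obstacles. A QELM with few Fourier frequencies, or with a concentrated spectrum, admits a classical surrogate~\cite{schreiber,sweke}. An exponential encoding followed by a scrambling reservoir avoids this problem. However, once the reservoir approaches a 2-design, the observables concentrate exponentially and the model ignores its input. They asked whether any room for a quantum advantage is left, and gave an example with Shor's algorithm built into the encoding. For ordinary encodings and random reservoirs the question remained open. The natural place to look is between the two obstacles, and later work has studied how to keep reservoirs there~\cite{sannia,dao}.

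Existing dequantization results do not cover this regime in general. Random Fourier features and related kernels need conditions on the spectrum or on its alignment with the task~\cite{sweke,sahebi,swekeshin}. Simulation methods need structure in the dynamics~\cite{cerezo}, such as independent scrambling layers~\cite{angrisani} or a permutation-invariant Hamiltonian~\cite{anschuetz}. A Hamiltonian with frozen disorder has neither. For QELMs there is an exact classical description through exponentially large Pauli transfer matrices~\cite{gross}, and numerical evidence that weakly entangling dynamics suffices for image benchmarks~\cite{delorenzis}. It has also been observed that a reservoir kernel can be cheap to evaluate when the dynamics is not~\cite{wang}.

In this work we show that a symmetry of the \emph{ensemble} suffices for dequantization, even if each individual reservoir has no symmetry and cannot be simulated. Suppose that a noticeable fraction of the reservoirs solve a given task. For a convex loss, the average of their predictions solves it too. If the readout weights are bounded, this average is controlled by the second moment of the ensemble, and the second moment inherits the symmetry.

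We apply this observation to two symmetries. For ensembles that are invariant under relabelling the input qubits, and for product encodings, we construct one classical kernel that dominates all possible second moments at polynomial cost. This gives a classical polynomial-time learner that competes with every such QELM on every task (Theorem~\ref{thm:perm}). As a consequence, any fixed QELM of this kind, including the chaotic Ising chain with exponential encoding of Ref.~\cite{xiong}, can beat this learner only for a small fraction of the ways of assigning inputs to qubits (Corollary~\ref{cor:wiring}). For ensembles with random signs, we show that the reservoir serves only to select Pauli strings (Theorem~\ref{thm:sign}). Table~\ref{tab} summarizes these results.

Several ingredients have precedents. The link between random features and kernels is classical~\cite{rahimi,bach}, and domination of a quantum kernel by a classical one is the criterion of Ref.~\cite{power}. The closest precursor of Theorem~\ref{thm:perm} is the work of Kothari and Livni~\cite{kothari}, who used association schemes to compete with all Euclidean kernels on the Boolean cube. Our construction also handles continuous inputs, for which there are infinitely many orbits. It combines a normalization by the data with the operator inequality behind the postselection technique~\cite{ckr}.

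\begin{table*}
\begin{tabular}{|l|l|l|l|l|}
\hline
Ensemble & Encoding & Matched by & Quantum resources & Result\\ \hline
Haar random & any & a constant & none & Ref.~\cite{xiong}\\
Exchangeable & product & one classical kernel method & none & Thm.~\ref{thm:perm}\\
Sign-symmetric & product & regression on Pauli strings & one-time sampling of the strings & Thm.~\ref{thm:sign}\\
Sign-symmetric & any & regression on Pauli strings & the same, and measuring the encoded state & Thm.~\ref{thm:sign}\\
Both symmetries & product & regression on Pauli strings & none & Cor.~\ref{cor:both}\\ \hline
\end{tabular}
\caption{\textbf{Summary of results.} The last four rows assume a convex Lipschitz loss, polynomially many observables with polynomially bounded weights, and a task that is independent of the drawn reservoir. All rows but the second assume Pauli observables.}
\label{tab}
\end{table*}

\section{Background}\label{sec:background}

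We use the framework of Ref.~\cite{xiong} and make the randomness of the reservoir explicit.

\begin{enumerate}
\item \textbf{Encoding:} An input $x$ is mapped to a state $\rho(x)$ of $n$ accessible qubits. In a \emph{product encoding}, $\rho(x)=\bigotimes_j\rho_j(x)$, and the Bloch vectors of the $\rho_j(x)$ are efficiently computable from $x$. Any classical preprocessing is allowed. Examples are rotations of a product state by $e^{i\theta_jZ/2}$, with $\theta_j=x$ for the Pauli encoding and $\theta_j=3^{j-1}x$ for the exponential encoding~\cite{shin}.

\item \textbf{Reservoir:} A reservoir $R$ is drawn from an ensemble. It applies a unitary $U_R$ to the accessible qubits and to any number of hidden qubits prepared in $|0\rangle$. Noise can be included by enlarging the hidden space.

\item \textbf{Readout:} Observables $O_1,\dots,O_M$ with $\|O_k\|_\infty\le1$ give the features
\begin{equation}
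\phi_{R,k}(x)=\Tr[A_{R,k}\,\rho(x)]\in[-1,1],
\end{equation}
where $A_{R,k}=\langle0|U_R^\dagger O_kU_R|0\rangle$ acts on the accessible qubits. The evolution time may depend on $k$, which covers temporal multiplexing.

\item \textbf{Training:} The prediction is $f_{R,\eta}=\sum_k\eta_k\phi_{R,k}$ with $\|\eta\|_2\le B$. A bound on the weights expresses regularization, and is also assumed in Appendix~B of Ref.~\cite{xiong}.
\end{enumerate}

A \emph{task} is a distribution of pairs $(x,y)$ together with a loss $\ell(t,y)\ge0$ that is convex and $L$-Lipschitz in $t$. The risk of a function is $\LC(f)=\E\,\ell(f(x),y)$, and we assume $\LC(0)<\infty$. The absolute, hinge and logistic losses qualify. The square loss with labels $|y|\le F$, where $F\ge\sqrt M B$, is covered with $L=4F$: extend it linearly beyond $|t-y|=2F$ and clip the final prediction to $[-F,F]$.

The task may depend on the ensemble in any way, but not on the outcome of the draw. This is the premise of extreme learning. It excludes the task of imitating one particular device.

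We give the QELM exact expectation values and optimal weights, so that reservoir $R$ achieves
\begin{equation}
\LC_R=\min_{\|\eta\|_2\le B}\LC(f_{R,\eta}).
\end{equation}
Finite training data can only increase this value, and by Jensen's inequality so can shot noise. We also allow bad reservoirs to be discarded.

\begin{definition}[Quantum benchmark]
For $0<p\le1$, the mean risk of the best fraction $p$ of the reservoirs is
\begin{equation}\label{eq:bench}
\LC_p=\min\big\{\E_R[s(R)\LC_R]:\ 0\le s\le 1/p,\ \E_Rs=1\big\}.
\end{equation}
The corresponding budget is $\Lambda=B\sqrt{M/p}$.
\end{definition}

The minimum is attained by placing the weight on the smallest values of $\LC_R$. For $p=1$ it is the average risk. The best of $J$ independent draws has a law with density at most $J$, so its expected risk is at least $\LC_{1/J}$. We are interested in the case where $\Lambda$ and $L$ are polynomial in $n$.

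\section{Reservoir averaging analysis}

\subsection{General analysis}

We write the features as inner products,
\begin{equation}\label{eq:linear}
\phi_{R,k}(x)=a_{R,k}\tp v(x),
\end{equation}
where $v(x)$ depends only on the encoding and the $a_{R,k}$ lie in a bounded set. This is always possible in the Pauli basis, with components $v(x)_P=\langle P\rangle_x:=\Tr[P\rho(x)]$ and $a_{R,k}(P)=2^{-n}\Tr[PA_{R,k}]$. The second moment of the ensemble is
\begin{equation}
W=\frac1M\sum_{k=1}^M\E_R\big[a_{R,k}a_{R,k}\tp\big].
\end{equation}
Since the features are bounded,
\begin{equation}\label{eq:diag}
v(x)\tp Wv(x)\le1\quad\text{for all }x.
\end{equation}

\begin{lemma}[Averaged prediction]\label{lem:avg}
For every ensemble and task there is a vector $\bar a$ with
\begin{equation}
\bar a\bar a\tp\preceq\Lambda^2W
\end{equation}
such that $\bar f(x)=\bar a\tp v(x)$ satisfies $\LC(\bar f)\le\LC_p$.
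\end{lemma}

This is a standard random-feature argument, which we give in Appendix~\ref{app:avg}. The trained weights may depend on both the reservoir and the task, so $\bar f$ need not have any symmetry. We will only use the symmetry of $W$.

\subsection{Encoding strategies}

\begin{definition}[Local dimension]
A model has local dimension $D$ if Eq.~\eqref{eq:linear} holds with
\begin{equation}
v(x)=u_1(x)\otimes\dots\otimes u_n(x)
\end{equation}
for efficiently computable vectors $u_j(x)\in\RR^D$.
\end{definition}

Every product encoding has $D=4$, with $u_j$ consisting of $1$ and the Bloch vector of $\rho_j$. Several extensions of the basic model also have constant local dimension.

\paragraph*{Re-uploading.} Suppose that qubit $j$ is rotated $r$ times by $e^{i\theta_j(x)Z/2}$, with an arbitrary initial state and arbitrary input-independent channels in between. Each feature is a trigonometric polynomial of degree at most $r$ in each $\theta_j$, so $D=2r+1$. In particular, the exponential encoding has $D=3$, although it has $3^n$ frequencies.

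\paragraph*{Polynomial readouts and finite memory.} For a product encoding, monomials of degree at most $r$ in the features have local dimension $4^r$. So do the features of a reservoir that receives $r$ product states in succession.

\paragraph*{Discrete data.} If $x\in\{1,\dots,D\}^n$, let $u_j$ be the indicator vector of $x_j$. Every function of $x$ is then linear in $v(x)$, so the encoding may be an arbitrary entangling circuit.

\subsection{Symmetries of the reservoir ensemble}

Let $V_\pi$ permute the $n$ tensor factors of $(\RR^D)^{\otimes n}$ according to $\pi\in S_n$. For Pauli strings $P,Q$ on the accessible qubits, define the sign $\chi_Q(P)$ by $QPQ=\chi_Q(P)P$.

\begin{definition}[Symmetric ensembles]
An ensemble with local dimension $D$ is \emph{exchangeable} if $W$ commutes with every $V_\pi$. An ensemble is \emph{sign-symmetric} if $W$, written in the Pauli basis, commutes with every diagonal matrix $\operatorname{diag}(\chi_Q)$.
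\end{definition}

An ensemble is exchangeable whenever relabelling the accessible qubits preserves the law of the unordered list of vectors $a_{R,k}$. For product encodings, this holds if relabelling preserves both the law of $U_R$ and the set of observables. The main example is the evolution under
\begin{equation}\label{eq:ising}
H_R=\sum_{i<j}J_{ij}X_iX_j+\sum_ih_iZ_i,
\end{equation}
the Hamiltonian of Refs.~\cite{fujii,martinez}, read out for instance through all $Z_i$ and $Z_iZ_j$. The couplings are i.i.d.\ with any law, and so are the fields. A uniform field is included. Circuits whose gates act on uniformly random qubits are exchangeable for any gate set.

For sign symmetry, let the $O_k$ be Pauli strings. Replacing $U_R$ by $QU_RQ$ then replaces $A_{R,k}$ by $\pm QA_{R,k}Q$. It therefore suffices that $QU_RQ$ and $U_R$ have the same law. This holds for the evolution under
\begin{equation}\label{eq:signs}
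H_R=H_{\rm hid}+\sum_\alpha J_\alpha P_\alpha ,
\end{equation}
where $H_{\rm hid}$ is any fixed Hamiltonian on the hidden qubits, the $P_\alpha$ are any Pauli strings, and the $J_\alpha$ are independent and symmetric about zero. Examples are Ising and Heisenberg models on any graph with such couplings and fields, and the Sachdev--Ye--Kitaev model. It also holds for circuits of independent Haar-random gates on any architecture, and for periodic repetitions of such a circuit.

Finally, a fixed reservoir gives an exchangeable ensemble when its \emph{wiring} is random, meaning that $u_j(x)$ is delivered to site $\pi(j)$ for a uniformly random $\pi$. It gives a sign-symmetric ensemble when it is preceded by a uniformly random Pauli string.

\section{Dequantization of QELMs}

\subsection{Permutation-induced dequantization}

Let $\AC$ be the algebra of real matrices that commute with all $V_\pi$, and let
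\begin{equation}
\Sym(X)=\frac1{n!}\sum_\pi V_\pi XV_\pi\tp .
\end{equation}
For each irreducible representation $\lambda$ of $S_n$, let $d_\lambda$ be its dimension and $\Pi_\lambda$ its isotypic projector on $(\RR^D)^{\otimes n}$. We set
\begin{equation}\label{eq:mu}
\Xi=\sum_\lambda\frac{\Pi_\lambda}{d_\lambda},\qquad
\mu=\binom{n+q-1}{q-1},
\end{equation}
where $q=D(D+1)/2$. Thus $\mu=O(n^9)$ for product encodings and $\mu=O(n^5)$ for a single layer of rotations.

Given inputs $x_1,\dots,x_T$ with $v_t=v(x_t)$, we define
\begin{equation}\label{eq:kernel}
\Gamma=\frac1T\sum_{t=1}^T\Sym(v_tv_t\tp),\qquad
K_{st}=v_s\tp\,\Gamma^+\Xi\,v_t ,
\end{equation}
where $\Gamma^+$ is the pseudoinverse. This kernel makes no reference to a reservoir.

\begin{lemma}[Universal kernel]\label{lem:kernel}
The matrix $K$ has the following properties.
\begin{enumerate}
\item[(a)] $K\succeq0$ and $\Tr K\le\mu T$.
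\item[(b)] For every exchangeable ensemble with local dimension $D$, $(v_s\tp Wv_t)_{s,t}\preceq K$.
\item[(c)] $K$ can be computed from the vectors $u_j(x_t)$ with $T^2(n+1)^{O(D^3)}$ arithmetic operations.
\end{enumerate}
\end{lemma}

The factor $\Gamma^+$ is what keeps the cost polynomial. A pure state has $\|v(x)\|^2=2^n$ in the Pauli basis, so a bound on $W$ through its trace alone can lose an exponential factor. Normalizing by $\Gamma$ lets us use Eq.~\eqref{eq:diag} instead.

Our learner forms $K$ on the $N$ training inputs together with the test input, and makes one pass of gradient descent.

\begin{theorem}[Permutation-induced dequantization]\label{thm:perm}
Fix $D$. There is a classical algorithm that receives $\Lambda$, $L$, $N$ independent training examples and a test input $x$, and returns a prediction $h(x)$. It uses the vectors $u_j$ of these inputs, $N$ subgradients of the loss and $N^2\operatorname{poly}(n)$ arithmetic operations. For every exchangeable ensemble with local dimension $D$ and budget at most $\Lambda$, and every task as in Sec.~\ref{sec:background},
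\begin{equation}\label{eq:thm1}
\E\,\LC(h)\le\LC_p+L\Lambda\sqrt{\frac{\mu}{N+1}} ,
\end{equation}
where the expectation is over the training examples.
\end{theorem}

The proofs of Lemma~\ref{lem:kernel} and Theorem~\ref{thm:perm} are in Appendix~\ref{app:perm}. An excess risk $\varepsilon$ is reached with $N=\lceil L^2\Lambda^2\mu/\varepsilon^2\rceil$ examples. The bound does not involve the evolution time, the number of hidden qubits or the number of Fourier frequencies. With a product encoding and a polynomial budget, the reservoir of Eq.~\eqref{eq:ising} therefore has no superpolynomial learning advantage in the ergodic regime, in the localized regime, or at the transition between them.

The theorem also constrains reservoirs that are not random.

\begin{corollary}[An advantage needs a special wiring]\label{cor:wiring}
Fix any QELM with local dimension $D$ and any task. Run the algorithm with $\Lambda=B\sqrt{M/p}$ and $N\ge L^2\Lambda^2\mu/\varepsilon^2$. Then the fraction of the $n!$ wirings for which the optimally trained QELM has risk at most $\E\,\LC(h)-\varepsilon$ is less than $p$.
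\end{corollary}

Indeed, otherwise the ensemble of random wirings would have $\LC_p\le\E\,\LC(h)-\varepsilon$, contradicting Eq.~\eqref{eq:thm1}. Any inverse polynomial $p$ can be reached at polynomial cost.

\subsection{Sign-induced dequantization}

Reservoirs on a lattice with a fixed wiring are generally not exchangeable. Sign symmetry covers many of them, and it needs no assumption on the encoding. Define the mean Pauli weights
\begin{equation}
w(P)=\frac1M\sum_k\E_R\big(2^{-n}\Tr[PA_{R,k}]\big)^2 .
\end{equation}
They sum to at most one. We assign the remaining probability to a null outcome, whose feature is zero.

\begin{theorem}[Sign-induced dequantization]\label{thm:sign}
Consider a sign-symmetric ensemble with Pauli observables and an arbitrary encoding.
\begin{enumerate}
\item[(a)] A string can be drawn from $w$ using one draw of $R$, one application each of $U_R$ and $U_R^\dagger$, and $n$ Bell pairs. No data is needed.
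\item[(b)] Let $P_1,\dots,P_m$ be independent draws. For every task as in Sec.~\ref{sec:background}, one pass of gradient descent on $N$ examples gives a prediction $h(x)=\sum_i\xi_i\langle P_i\rangle_x$ with
\begin{equation}\label{eq:thm2}
\E\,\LC(h)\le\LC_p+L\Lambda\Big(\frac1{\sqrt m}+\frac1{\sqrt{N+1}}\Big).
\end{equation}
The expectation is over the strings and the examples.
\end{enumerate}
For a product encoding, $h(x)$ is evaluated from the Bloch vectors with $O(mn)$ classical operations, and training takes $O(Nmn)$.
\end{theorem}

A proof is given in Appendix~\ref{app:sign}. In contrast to Theorem~\ref{thm:perm}, the bound has no overhead in $n$. For an entangling encoding or for quantum data, $h$ is a QELM without a reservoir, read out by single-qubit measurements. For a product encoding, the quantum computer only supplies a list of strings. This resembles the shadow models of Ref.~\cite{jerbi}, except that the list is produced before any data is seen.

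Theorem~\ref{thm:sign} is consistent with the rich Fourier spectra found in Ref.~\cite{xiong}. Under the exponential encoding of $|+\rangle^{\otimes n}$, a single $\langle P\rangle_x$ is a product of up to $n$ sines and cosines. It can have $2^n$ frequencies of equal weight and is still easy to evaluate.

When both symmetries are present, the quantum sampling is not needed. Let $w_0$ be the distribution that first chooses the numbers of letters $I,X,Y,Z$ uniformly among the $\binom{n+3}{3}$ possibilities, and then arranges the letters at random.

\begin{corollary}[Both symmetries]\label{cor:both}
If the ensemble is also exchangeable in the Pauli basis, then Theorem~\ref{thm:sign}(b) holds for strings drawn from $w_0$, with $\Lambda^2$ replaced by $\binom{n+3}{3}\Lambda^2$.
\end{corollary}

\subsection{Classical surrogates and the remaining room for an advantage}

We now show that our theorems do not follow from any method that builds a surrogate for the drawn reservoir, and that their main hypotheses cannot be dropped.

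Call a family $b:\{0,1\}^n\to\{\pm1\}$ \emph{hard} if polynomial-size quantum circuits compute it with error probability at most $2^{-n}$, while every polynomial-size classical circuit family agrees with it on at most $2/3$ of the inputs for all large $n$. The standard candidates come from the discrete logarithm~\cite{liu}. The \emph{$b$-task} has uniform $x$, label $y=b(x)$ and loss $|t-y|$.

\begin{proposition}[Scope of the dequantization]\label{prop:scope}
Suppose that a hard $b$ exists. Then the following hold for large $n$, with polynomial-size reservoirs and $M=B=1$.
\begin{enumerate}
\item[(a)] There is an exchangeable and sign-symmetric ensemble with a product encoding in which every reservoir has a feature of variance $\Omega(1)$ over uniform inputs. None of these features has a polynomial-size classical surrogate with mean absolute error at most $1/4$.
\item[(b)] Every classical polynomial-time learner, even with polynomial advice, has expected risk at least $1/3$ on the $b$-task. A fixed reservoir with a product encoding has risk at most $2^{1-n}$.
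\item[(c)] An exchangeable re-uploading ensemble with local dimension $D=4n-1$ also has risk at most $2^{1-n}$ on the $b$-task.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:scope}. The reservoirs in part (a) avoid both obstacles of Ref.~\cite{xiong}: they neither concentrate nor have surrogates. By Theorem~\ref{thm:perm}, their ensemble nevertheless offers no superpolynomial advantage on any task. Parts (b) and (c) show that some symmetry is necessary, and that Theorem~\ref{thm:perm} cannot be made polynomial in $D$.

\section{Discussion}

The search for useful QELMs has focused on reservoirs that balance complexity against concentration. For product encodings and exchangeable ensembles, we have shown that no such balance gives a superpolynomial advantage, given a convex Lipschitz loss and a polynomial budget. For sign-symmetric ensembles with Pauli readout, everything that the reservoir contributes is captured by a task-independent list of Pauli strings. In both cases a feature may be hard to compute, but its hard part varies from one reservoir to the next and is not needed for a fixed task.

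These results suggest a test for a proposed advantage. One can repeat the experiment with the inputs wired to the qubits in a random order and retrain the readout. If the performance persists, Corollary~\ref{cor:wiring} places it within polynomial reach of a classical learner. If it persists under a random Pauli frame, Theorem~\ref{thm:sign} gives a reservoir-free baseline.

We do not exclude polynomial advantages. The exponents in Theorem~\ref{thm:perm} are large, and that algorithm is not meant for practical use. Nor do we exclude an advantage for a lattice reservoir without sign symmetry whose wiring is chosen to suit the data. Our bounds concern convex losses, so they control classification error only through a loss such as the hinge loss. Exponentially large weights and general nonlinear readouts are also outside their scope.

Two questions seem most pressing. The first is whether the strings in Theorem~\ref{thm:sign} can be drawn classically for natural lattice Hamiltonians. The second is whether a similar dequantization holds for quantum reservoir computing with long memory. There the local dimension grows with the memory, and Proposition~\ref{prop:scope}(c) suggests that exchangeability alone will not suffice.

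\clearpage
\onecolumngrid
\appendix

\section{Reservoir averaging analysis}\label{app:avg}

\subsection{The averaged prediction}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $s$ attain the minimum in Eq.~\eqref{eq:bench}, and let $\eta_R$ be the optimal weight vector of smallest norm for reservoir $R$. Put
\begin{equation}
\bar a=\E_R\Big[s(R)\sum_k\eta_{R,k}\,a_{R,k}\Big],\qquad\text{so that}\qquad \bar f=\E_R\big[s(R)f_{R,\eta_R}\big].
\end{equation}
Since $s$ is a probability density and the loss is convex, $\LC(\bar f)\le\E_R[s(R)\LC_R]=\LC_p$. For any vector $z$,
\begin{equation}
(\bar a\tp z)^2\le\E_R\Big[s(R)\Big(\sum_k\eta_{R,k}\,a_{R,k}\tp z\Big)^2\Big]\le\frac{B^2}{p}\,\E_R\sum_k(a_{R,k}\tp z)^2=\Lambda^2z\tp Wz .
\end{equation}
The first step is Jensen's inequality. The second uses Cauchy--Schwarz and $s\le1/p$.
\end{proof}

\subsection{Learning with a kernel that depends on the inputs}

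Both theorems use online gradient descent~\cite{zinkevich} with an online-to-batch conversion~\cite{ccg}. We give the argument in full, because the kernel in Eq.~\eqref{eq:kernel} depends on the test input.

Let $T=N+1$. Let $(x_1,y_1),\dots,(x_N,y_N)$ be the training examples and $(x_T,y_T)$ the test example. Given a $T\times T$ matrix $K\succeq0$ and a step size $\gamma$, define recursively
\begin{equation}\label{eq:ogd}
\hat y_t=-\gamma\sum_{s<t}g_sK_{st},\qquad g_t=\partial_+\ell(\hat y_t,y_t),
\end{equation}
where $\partial_+$ is the right derivative in the first argument, so that $|g_t|\le L$. The prediction is
\begin{equation}\label{eq:pred}
h(x_T)=\frac1T\sum_{t=1}^Th_t,\qquad h_t=-\gamma\sum_{s<t}g_sK_{sT}.
\end{equation}
It does not use $y_T$.

\begin{lemma}[Risk bound]\label{lem:online}
Let $\omega$ be a random variable that is independent of the examples. Suppose that $K\succeq 0$ is a function of $\omega$ and $x_1,\dots,x_T$, that reordering the inputs reorders its rows and columns accordingly, and that $\Tr K\le\kappa T$. Let a function $f$ and a number $C$ depend only on $\omega$, with $\E C^2\le\Lambda^2$. Suppose that $\bm f=(f(x_t))_{t=1}^T$ always satisfies $\bm f\bm f\tp\preceq C^2K$. Then, for $\gamma=\Lambda/(L\sqrt{\kappa T})$,
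\begin{equation}
\E\,\LC(h)\le\E\,\LC(f)+L\Lambda\sqrt{\kappa/T}.
\end{equation}
\end{lemma}

\begin{proof}
The inequality $\bm f\bm f\tp\preceq C^2K$ shows that $\bm f$ is orthogonal to $\ker K$. Evaluating it on the vector $K^+\bm f$ gives $\bm f\tp K^+\bm f\le C^2$. Hence $\bm f=K^{1/2}c$ for some $c$ with $\|c\|\le |C|$. Let $\psi_t$ be the $t$-th column of $K^{1/2}$. Then $f(x_t)=c\tp\psi_t$ and $K_{st}=\psi_s\tp\psi_t$.

Set $c_1=0$ and $c_{t+1}=c_t-\gamma g_t\psi_t$, so that $\hat y_t=c_t\tp\psi_t$. By convexity,
\begin{equation}
\ell(\hat y_t,y_t)-\ell(f(x_t),y_t)\le g_t(c_t-c)\tp\psi_t=\frac{\|c_t-c\|^2-\|c_{t+1}-c\|^2}{2\gamma}+\frac\gamma2g_t^2K_{tt}.
\end{equation}
Summing over $t$ and taking expectations gives
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\E\,\ell(\hat y_t,y_t)\le T\,\E\,\LC(f)+\frac{\Lambda^2}{2\gamma}+\frac{\gamma L^2\kappa T}{2}=T\,\E\,\LC(f)+L\Lambda\sqrt{\kappa T}.
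\end{equation}

Now exchange example $t$ with example $T$. This preserves the joint law of the examples. It leaves the entries $K_{ss'}$ with $s,s'<t$ unchanged, and hence also $g_1,\dots,g_{t-1}$. For $s<t$ it turns $K_{sT}$ into $K_{st}$. Therefore $\E\,\ell(h_t,y_T)=\E\,\ell(\hat y_t,y_t)$. By convexity,
\begin{equation}
\E\,\LC(h)=\E\,\ell(h(x_T),y_T)\le\frac1T\sum_t\E\,\ell(h_t,y_T),
\end{equation}
and Eq.~\eqref{eq:regret} completes the proof.
\end{proof}

\section{QELMs with exchangeable reservoirs}\label{app:perm}

\subsection{The commutant of the permutations}

For strings $\bm i,\bm j\in\{1,\dots,D\}^n$, the \emph{type} of $(\bm i,\bm j)$ is the $D\times D$ matrix $\tau$ whose entry $\tau_{\alpha\beta}$ counts the positions $l$ with $(i_l,j_l)=(\alpha,\beta)$. Two pairs lie in the same orbit of $S_n$ exactly when they have the same type. Let $E_\tau$ be the $D^n\times D^n$ matrix with entry one on the pairs of type $\tau$ and zero elsewhere. It has $N_\tau=n!/\prod_{\alpha\beta}\tau_{\alpha\beta}!$ non-zero entries. The matrices $E_\tau/\sqrt{N_\tau}$ form an orthonormal basis of $\AC$ for the inner product $\Tr[X\tp Y]$, and $\Sym$ is the orthogonal projection onto $\AC$. There are at most $(n+1)^{D^2}$ types.

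\begin{lemma}[Properties of $\Xi$]\label{lem:xi}
The matrix $\Xi$ lies in $\AC$ and commutes with every element of $\AC$. Every positive semidefinite $X\in\AC$ satisfies $X\preceq\Tr[X]\,\Xi$. Moreover,
\begin{equation}\label{eq:xi}
\Xi=\sum_\tau\frac{E_\tau^2}{N_\tau}\qquad\text{and}\qquad\Tr\Xi\le\mu .
\end{equation}
\end{lemma}

\begin{proof}
Every complex irreducible representation of $S_n$ can be realized over the rationals~\cite{fulton}. By Schur's lemma there is therefore a real orthogonal change of basis in which
\begin{equation}
\AC=\bigoplus_\lambda\RR^{m_\lambda\times m_\lambda}\otimes I_{d_\lambda},\qquad \Xi=\bigoplus_\lambda d_\lambda^{-1}I_{m_\lambda}\otimes I_{d_\lambda},
\end{equation}
where $m_\lambda$ is the multiplicity of $\lambda$. This proves the first claim. If $X=\bigoplus_\lambda X_\lambda\otimes I_{d_\lambda}\succeq0$, then $\|X_\lambda\|_\infty\le\Tr X_\lambda\le\Tr[X]/d_\lambda$. This proves the second.

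The sum $\sum_iF_i^2$ is the same for all orthonormal bases $\{F_i\}$ of $\AC$, because any two are related by a real orthogonal matrix. Take the basis $e^\lambda_{ab}\otimes I_{d_\lambda}/\sqrt{d_\lambda}$ built from matrix units. Since $e_{ab}^2=\delta_{ab}e_{aa}$, the sum equals $\Xi$. Taking the basis $E_\tau/\sqrt{N_\tau}$ instead gives the formula in Eq.~\eqref{eq:xi}.

Finally, $E_\tau\tp=E_{\tau\tp}$, so $\Tr[E_\tau^2]/N_\tau$ is one if $\tau$ is symmetric and zero otherwise. A symmetric type is determined by its diagonal entries and its doubled entries above the diagonal. These are $q=D(D+1)/2$ non-negative integers with sum $n$. There are thus at most $\mu$ symmetric types.
\end{proof}

\subsection{The universal kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The matrices $\Gamma^{1/2}$, $\Gamma^+$ and $(\Gamma^+)^{1/2}$ are polynomials in $\Gamma$, so they lie in $\AC$. Since $\Gamma\succeq v_tv_t\tp/(T\,n!)$, each $v_t$ lies in the range of $\Gamma$. Put $z_t=(\Gamma^+)^{1/2}v_t$. Then $v_t=\Gamma^{1/2}z_t$, and because $\Xi$ commutes with $\AC$,
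\begin{equation}\label{eq:white}
K_{st}=z_s\tp\,\Xi\,z_t .
\end{equation}

\emph{(a)} Equation~\eqref{eq:white} gives $K\succeq0$. Since $\Gamma^+\Xi\in\AC$,
\begin{equation}
\Tr K=\sum_t\Tr\big[\Gamma^+\Xi\,\Sym(v_tv_t\tp)\big]=T\Tr[\Gamma\Gamma^+\Xi]\le T\Tr\Xi\le\mu T ,
\end{equation}
where we used that $\Gamma\Gamma^+$ is an orthogonal projector.

\emph{(b)} Exchangeability means that $W\in\AC$. Hence $X=\Gamma^{1/2}W\Gamma^{1/2}$ is a positive semidefinite element of $\AC$. By Eq.~\eqref{eq:diag},
\begin{equation}
\Tr X=\Tr[W\Gamma]=\frac1T\sum_tv_t\tp Wv_t\le1 .
\end{equation}
Lemma~\ref{lem:xi} gives $X\preceq\Xi$. Since $v_s\tp Wv_t=z_s\tp Xz_t$, comparison with Eq.~\eqref{eq:white} proves the claim.

\emph{(c)} We store each element of $\AC$ by its coordinates in the basis $\{E_\tau\}$ and proceed in three steps.

First, $v_s\tp E_\tau v_t$ is the coefficient of $\prod_{\alpha\beta}\zeta_{\alpha\beta}^{\tau_{\alpha\beta}}$ in the polynomial
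\begin{equation}
\prod_{j=1}^n\Big(\sum_{\alpha,\beta=1}^D\zeta_{\alpha\beta}\,u_j(x_s)_\alpha\,u_j(x_t)_\beta\Big).
\end{equation}
We multiply the factors one at a time, and never hold more than $(n+1)^{D^2}$ monomials. Doing so for all pairs $s,t$ also gives $\Gamma$, because $\Sym(v_tv_t\tp)=\sum_\tau(v_t\tp E_\tau v_t/N_\tau)E_\tau$.

Second, products in $\AC$ are given by Schur's product rule~\cite{green},
\begin{equation}
E_\sigma E_\tau=\sum_\nu\Big(\sum_{G}\ \prod_{\alpha,\delta}\frac{\nu_{\alpha\delta}!}{\prod_\beta G_{\alpha\beta\delta}!}\Big)E_\nu .
\end{equation}
Here $G$ runs over the $D\times D\times D$ arrays of non-negative integers whose sums over $\delta$, over $\alpha$ and over $\beta$ equal $\sigma$, $\tau$ and $\nu$, respectively. To verify the rule, fix a pair $(\bm i,\bm k)$ of type $\nu$. The corresponding entry of $E_\sigma E_\tau$ counts the strings $\bm j$ for which $(\bm i,\bm j)$ has type $\sigma$ and $(\bm j,\bm k)$ has type $\tau$. Grouping these strings by the joint letter counts $G$ of $(\bm i,\bm j,\bm k)$ gives the formula. There are at most $(n+1)^{D^3}$ arrays. We can therefore tabulate all products and obtain $\Xi$ from Eq.~\eqref{eq:xi}.

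Third, we solve the linear system $\Gamma Y\Gamma=\Gamma$ for $Y\in\AC$ by Gaussian elimination. It has at most $(n+1)^{D^2}$ unknowns, and $\Gamma^+$ is one solution. Any solution gives the same kernel. Indeed, writing $v_t=\Gamma r_t$ and commuting $\Xi$ with $\Gamma$,
\begin{equation}
v_s\tp Y\Xi\,v_t=r_s\tp\,\Gamma Y\Gamma\,\Xi\,r_t=r_s\tp\,\Gamma\,\Xi\,r_t ,
\end{equation}
which does not depend on $Y$. Expanding $Y\Xi=\sum_\tau k_\tau E_\tau$, we obtain $K_{st}=\sum_\tau k_\tau\,v_s\tp E_\tau v_t$ from the first step.
\end{proof}

\subsection{Permutation-induced dequantization}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
The algorithm computes the kernel of Eq.~\eqref{eq:kernel} on the $T=N+1$ inputs and applies Eqs.~\eqref{eq:ogd} and~\eqref{eq:pred} with $\gamma=\Lambda/(L\sqrt{\mu T})$. Lemma~\ref{lem:kernel}(c) gives the running time.

Let $\bar f$ be the function of Lemma~\ref{lem:avg} and let $\bm f=(\bar f(x_t))_t$. Lemmas~\ref{lem:avg} and~\ref{lem:kernel}(b) give
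\begin{equation}
\bm f\bm f\tp=(v_s\tp\bar a\bar a\tp v_t)_{s,t}\preceq\Lambda^2(v_s\tp Wv_t)_{s,t}\preceq\Lambda^2K .
\end{equation}
The matrix $\Gamma$ does not depend on the order of the inputs, and $\Tr K\le\mu T$. Lemma~\ref{lem:online} therefore applies with $\kappa=\mu$ and $C=\Lambda$. Together with $\LC(\bar f)\le\LC_p$, it yields Eq.~\eqref{eq:thm1}.
\end{proof}

The matrix $\Gamma$ may be exponentially ill-conditioned, but this does not hide an exponential cost. For a product encoding, round each Bloch coordinate towards zero to $k$ binary digits. The result is again a product encoding, and $W$ is unchanged. Each feature moves by at most $\sqrt3\,n2^{-k}$, so $\LC_p$ moves by at most $L B\sqrt{3M}\,n2^{-k}$. For rotation encodings, one can instead round $(\cos\theta_j,\sin\theta_j)$ to a nearby rational point on the unit circle. For the rounded encoding, $K$ is rational, and exact Gaussian elimination~\cite{bareiss} computes it with $\operatorname{poly}(n,N,k)$ bit operations.

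\section{QELMs with sign-symmetric reservoirs}\label{app:sign}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
\emph{(a)} We use Bell sampling of an operator~\cite{montanaro}. Draw $R$ and a uniform $k$. Prepare the accessible qubits and $n$ reference qubits in the state $|\Phi\rangle$ of $n$ Bell pairs, and the hidden qubits in $|0\rangle$. Apply the unitary $U_R^\dagger O_kU_R$. Measure the hidden qubits in the computational basis and the pairs in the Bell basis $\{(P\otimes I)|\Phi\rangle\}$. The joint outcome $(0,P)$ has probability
\begin{equation}
\big|\langle\Phi|(PA_{R,k}\otimes I)|\Phi\rangle\big|^2=\big(2^{-n}\Tr[PA_{R,k}]\big)^2 .
\end{equation}
Return $P$ in this case, and the null outcome if the hidden qubits are not all zero. Averaging over $R$ and $k$ gives $w$. In particular, $\sum_Pw(P)\le1$.

\emph{(b)} Sign symmetry gives $W_{PP'}=\chi_Q(P)\chi_Q(P')W_{PP'}$ for all $Q$. If $P\ne P'$, some $Q$ commutes with exactly one of them. Hence $W=\operatorname{diag}(w)$.

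Let $\bar a$ be as in Lemma~\ref{lem:avg}. Then $\bar a(P)=0$ whenever $w(P)=0$. Put $z(P)=\bar a(P)/w(P)$ when $w(P)>0$, and $z=0$ otherwise, including on the null outcome. Let $S=\sum_Pw(P)z(P)^2$. Evaluating $\bar a\bar a\tp\preceq\Lambda^2W$ on the vector $z$ gives $S^2\le\Lambda^2S$, so
\begin{equation}\label{eq:S}
\sum_{P:\,w(P)>0}\frac{\bar a(P)^2}{w(P)}=S\le\Lambda^2 .
\end{equation}
For $\omega=(P_1,\dots,P_m)$, define
\begin{equation}
f(x)=\frac1m\sum_iz(P_i)\langle P_i\rangle_x,\qquad C^2=\frac1m\sum_iz(P_i)^2,\qquad K_{st}=\frac1m\sum_i\langle P_i\rangle_{x_s}\langle P_i\rangle_{x_t}.
\end{equation}
For each $x$, $f(x)$ is an average of $m$ independent terms with mean $\bar f(x)$ and second moment at most $\Lambda^2$. Hence $\E|f(x)-\bar f(x)|\le\Lambda/\sqrt m$, and
\begin{equation}
\E\,\LC(f)\le\LC_p+L\Lambda/\sqrt m .
\end{equation}
Moreover, $\E C^2\le\Lambda^2$ and $\Tr K\le T$, and Cauchy--Schwarz gives $\bm f\bm f\tp\preceq C^2K$. Lemma~\ref{lem:online} with $\kappa=1$ now proves Eq.~\eqref{eq:thm2}.

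For this kernel, the entries between training inputs do not depend on the test input. Equation~\eqref{eq:pred} is therefore a fixed linear combination of the $\langle P_i\rangle_x$, and each gradient step updates $m$ coefficients. For a product encoding, each $\langle P_i\rangle_x$ is a product of at most $n$ Bloch coordinates, which gives the stated costs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
By exchangeability, $w$ is constant on each class $\mathcal C$ of strings with the same letter counts. For $P\in\mathcal C$ we thus have $w(P)\le1/|\mathcal C|=\binom{n+3}{3}w_0(P)$. Equation~\eqref{eq:S} then gives $\sum_P\bar a(P)^2/w_0(P)\le\binom{n+3}{3}\Lambda^2$. The rest of the preceding proof applies with $w_0$ in place of $w$.
\end{proof}

\section{Scope of the dequantization}\label{app:scope}

\begin{proof}[Proof of Proposition~\ref{prop:scope}]
Use the product encoding $\rho(x)=|x\rangle\langle x|$. Let $U_b$ be a circuit that computes $b$, and measure $Z$ on its output qubit. The resulting feature $\phi$ satisfies $|\phi(x)-b(x)|\le2^{1-n}$ for all $x$. Every function $g$ with polynomial-size classical circuits obeys
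\begin{equation}\label{eq:hard}
\E_x|g(x)-b(x)|\ge\Pr_x[\operatorname{sign}g(x)\ne b(x)]\ge1/3 .
\end{equation}

\emph{(a)} Precede $U_b$ by a uniformly random element of the group generated by the Pauli strings and the permutations of the accessible qubits. The uniform measure is invariant under multiplication by group elements, so the ensemble is exchangeable and sign-symmetric. Each reservoir has the feature $\phi\circ\sigma$, where $\sigma$ is a bijection of $\{0,1\}^n$ that permutes and flips bits.

Hardness against constant circuits gives $|\E b|\le1/3$. The variance of $\phi\circ\sigma$ is therefore at least $8/9-o(1)$. If $g$ were a surrogate for $\phi\circ\sigma$ with mean absolute error at most $1/4$, then $g\circ\sigma^{-1}$ would approximate $b$ with mean absolute error at most $1/4+2^{1-n}$. This contradicts Eq.~\eqref{eq:hard}.

\emph{(b)} Suppose that a classical learner has expected risk below $1/3$. Fix its advice, together with a training set and random bits for which the risk is below $1/3$. The result is a polynomial-size circuit that contradicts Eq.~\eqref{eq:hard}. The fixed reservoir $U_b$ with $\eta=1$ has risk at most $2^{1-n}$.

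\emph{(c)} We let each angle carry its own address. Put $c_j=2(j-1)+x_j\in\{0,\dots,2n-1\}$ and $\theta_j=2\pi c_j/(2n)$, and upload each angle $r=2n-1$ times. Then $D=4n-1$.

Start each accessible qubit in $|0\rangle$, and give it a hidden register in the uniform superposition of $|l\rangle$ for $l=0,\dots,2n-1$. Before upload number $s$, flip the qubit if $l\ge s$, and undo the flip afterwards. If the qubit receives $\theta_j$, its register ends in $(2n)^{-1/2}\sum_le^{-il\theta_j}|l\rangle$, up to a global phase. A Fourier transform then yields $c_j$ exactly, and hence both $j$ and $x_j$. The reservoir sorts the bits by their addresses and applies $U_b$. Its feature is $\phi(x)$ for every wiring. The ensemble of its random wirings is exchangeable and has risk at most $2^{1-n}$.
\end{proof}

\end{document}
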